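# Transferring Individual Treatment Effects without Matching the Treatments

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the transfer of Individual Treatment Effects (ITE) when the $M$ treatments of a target task correspond to those of a source task only up to an unknown permutation. The existing approach minimizes a task affinity over all relabelings. We show that, for every source, the best achievable error is governed by rules that handle one treatment at a time. For arbitrary selection bias and arbitrary treatment-wise changes of mechanism, the best such rule is described by a concave program over doubly stochastic matrices. Given $k$ extra randomized units per treatment, it comes within $2/(k+1)$ of the minimax error of all procedures on the original data. When the target is a relabeled source and the treatments share a design, the comparison is multiplicative: likelihood weighting with twice the data has at most four times the minimax error. Neither bound depends on $M$, the dimension, or the source, and both the order $1/k$ and the factor two in data are optimal. Finally, a bounded number of units per treatment suffices to compete with the best of exponentially many sources, although finding the closest of two can require order $\log M$ units per treatment.

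## 1 Introduction

Experiments that estimate individual treatment effects are expensive, so one would like to reuse what earlier studies have learned. Suppose that a library of compounds has been studied in detail and a new library is to be screened. The new compounds may act through much the same mechanisms as the old ones, while nobody knows which resembles which. A source model is then useful only up to a relabeling of its treatments.

Aloui, Dong, Le and Tarokh (2023) identified this symmetry and built it into their Causal Inference Task Affinity (CITA), which minimizes a Fisher-information distance over all relabelings. They report large savings in data, and they name the factorial size of the minimization as an obstacle when treatments are numerous. Their theory bounds the error of a fixed source model. It does not determine how much target data a source can save, or whether the search over relabelings is needed.

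These questions are difficult because a permutation couples the treatments. Evidence that one compound has a given mechanism is evidence that the others do not, and such deductions can propagate through the whole library. Selection bias adds a second difficulty. Each treatment is observed on a different population, so the problem has no symmetry and the least favorable distribution of relabelings is unknown.

We bound what this coupling is worth. Our contributions are as follows.

1. We characterize the optimal transfer error of every source, under arbitrary selection bias, by a concave program in the single-treatment Bayes errors. Reasoning jointly about the treatments is worth at most $2/\varepsilon$ randomized units per treatment, up to an error $\varepsilon$ (Theorem 4.2).
2. We prove that under a common design and an exact relabeling, joint reasoning is worth at most a second copy of the data, up to a factor $4$ in error (Theorem 4.4). This holds for every family of data distributions and however small the error is. It yields a lower bound for every label-invariant method at every target (Corollary 4.5).
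3. We give a procedure that adapts to the best of many sources without estimating any task distance (Theorem 5.2). We also show that estimating the distance is a harder problem (Proposition 5.1).

## 2 Related Work

The bounds of Aloui et al. (2023) build on the representation learning analysis of Shalit et al. (2017). Bica and van der Schaar (2022) study ITE transfer across feature spaces, Lan and Syrgkanis (2024) study the aggregation of fixed ITE models, and Kramer et al. (2026) give minimax rates for many treatments under sparsity. In these three works the treatment labels are known. Generic aggregation over all $M!$ relabelings leaves a remainder of order $(\log M)/k$ with $k$ units per treatment. That remainder ignores the source and is vacuous when $k\lesssim\log M$.

The closest mathematical work is in compound decision theory (Robbins, 1951). Hannan and Robbins (1955) and Greenshtein and Ritov (2009) proved that coordinate-wise rules are asymptotically as good as permutation-invariant ones. Han and Niles-Weed (2024) and Liang and Han (2025) give non-asymptotic versions. These comparisons are additive, assume one common experiment, and depend on the size of the family of data distributions. They are much sharper than ours for small or low-dimensional families. Without such restrictions the equivalence at equal sample size is false (Proposition 4.1). To our knowledge, neither a multiplicative comparison for arbitrary families nor a comparison for heterogeneous experiments has appeared before.

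In feature matching, sharp results are known for separated point clouds (Collier and Dalalyan, 2016) and for random ones (Kunisky and Niles-Weed, 2022). Theorem 4.4 applies to every cloud. A posterior over permutations can be approximated in polynomial time under a uniform prior (Jerrum et al., 2004), but this does not reveal how its error compares with that of simpler rules.

We borrow several tools. The entropy form of the van der Waerden inequality (Lemma A.1) is known in substance; see Linial et al. (2000) and Cuckler and Kahn (2009). Converting information into prediction error by the chain rule follows Yang and Barron (1999). The swap weights in Appendix A.3 are modeled on Barker (1965), and the Fourier step there is an inequality of the kind studied by Buja et al. (1994). The last step of Algorithm 1 is the progressive mixture rule (Catoni, 2004).

## 3 Mathematical Background

### 3.1 Causal Inference with Many Treatments

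Let $P_X$ be the covariate distribution of the target population, and let $\|\cdot\|$ be the norm of $L^2(P_X)$. There are $M$ treatments, each compared with a control. A *mechanism* $\theta\in\Theta$ specifies everything unknown about one comparison, including the laws of the potential outcomes $Y_0,Y_1\in[0,1]$ and any unknown selection into treatment. Its ITE is
$$\tau_\theta(x)=\mathbb E_\theta[Y_1-Y_0\mid X=x].$$
The set $\Theta$ is arbitrary. A *task* is a vector $\boldsymbol\theta=(\theta_1,\dots,\theta_M)$.

For treatment $a$ we observe a factual dataset $D_a\sim P_{a,\theta_a}$. The datasets are independent, as happens when each treatment has its own controls or the control response is known. We assume that each family $\{P_{a,\theta}\}_\theta$ is dominated by a probability measure. The datasets may differ in size, lack overlap, or be confounded.

**Definition 3.1 (PEHE).** The error of a rule $\hat\tau=(\hat\tau_1,\dots,\hat\tau_M)$ is
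$$\varepsilon_{PEHE}(\hat\tau,\boldsymbol\theta)=\frac1M\sum_{a=1}^M\mathbb E\|\hat\tau_a-\tau_{\theta_a}\|^2 .$$
The rule is *treatment-wise* if each $\hat\tau_a$ depends only on the data of treatment $a$.

**Definition 3.2 (Pilot unit).** Draw $X\sim P_X$, assign treatment $a$ or control by a fair coin $A$, and observe $Y$. The *pilot unit* is $(X,U)$, where $U\in\{-1,1\}$ is a random sign with conditional mean $(2A-1)(2Y-1)$. Thus $\mathbb E[U\mid X]=\tau_{\theta_a}(X)$.

### 3.2 Label-Invariant Transfer

Let the source have mechanisms $\theta^S_1,\dots,\theta^S_M$ with effects $\tau_1,\dots,\tau_M$. Let $c_j:\Theta\to[0,\infty]$, not identically infinite, measure the departure from the $j$-th of them.

**Definition 3.3 (Task distance and transfer error).** Define
$$C(\boldsymbol\theta)=\min_{\sigma\in\mathbb S_M}\frac1M\sum_a c_{\sigma(a)}(\theta_a),\qquad
R=\inf_{\hat\tau}\ \sup_{\boldsymbol\theta:\,C(\boldsymbol\theta)<\infty}\big\{\varepsilon_{PEHE}(\hat\tau,\boldsymbol\theta)-C(\boldsymbol\theta)\big\}.$$
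The infimum is over all rules, which may use all the datasets jointly.

Thus $R$ is the best remainder in a bound of the form "target error $\le$ task distance $+$ remainder". Three choices of $c_j$ are of particular interest.

- **Exact relabeling.** Take $c_j(\theta)=0$ if $\theta=\theta_j^S$, and $\infty$ otherwise.
- **Fine-tuning in a class $\mathcal H$.** Take $c_j(\theta)=0$ if $\tau_\theta-\tau_j\in\mathcal H$, and $\infty$ otherwise.
- **Unrestricted change.** Take $c_j(\theta)=\lambda\|\tau_\theta-\tau_j\|^2$.

In the first two cases $R$ is the minimax PEHE.

**Definition 3.4 (Treatment-wise program).** For each $a$, let $\pi_a$ be a finitely supported law of a pair $(J,\theta)$ with $c_J(\theta)<\infty$. Call $\pi=(\pi_a)_a$ *feasible* if the matrix $q_{aj}=\pi_a(J=j)$ is doubly stochastic. Define
$$V=\sup_{\pi\text{ feasible}}\frac1M\sum_a\Big\{\mathbb E_{\pi_a}\big\|\tau_\theta-\mathbb E_{\pi_a}[\tau_\theta\mid D_a]\big\|^2-\mathbb E_{\pi_a}c_J(\theta)\Big\}.$$
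We write $V^{+k}$ for this value when each $D_a$ is supplemented by $k$ independent pilot units.

The objective is concave, each term concerns a single treatment, and the terms are linked only by $M$ linear constraints.

## 4 Theoretical Framework

In this section we compare $R$ with $V$. We write $R(n)$ and $V(n)$ when each dataset consists of $n$ independent units. Proofs are in the Appendix.

### 4.1 The Challenge of Unknown Labels

On the same data, treatment-wise rules can be far worse than joint ones.

**Proposition 4.1.** There are exact relabeling problems with $M=2$ that have the following properties.

1. Under a common design, $R(n)=V(2n)$, and $V(\lfloor\beta n\rfloor)/R(n)\to\infty$ for every $0<\beta<2$.
2. For any given $k\ge1$, under unequal designs, $R=0$ and $V^{+k}\ge 1/(16k)$.

A general comparison must therefore give the treatment-wise rule more data. The next two theorems show that these examples are essentially the worst possible, for every $M$.

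### 4.2 General Bounds

**Theorem 4.2.** For every source, every choice of $c_1,\dots,c_M$, and every collection of designs, the following hold.

1. The infimum in Definition 3.3, restricted to treatment-wise rules, is attained and equals $V$.
2. For every integer $k\ge0$,
$$V^{+k}-\frac{2}{k+1}\ \le\ R\ \le\ V .$$

Hence any guarantee that a joint procedure achieves on the datasets is achieved, up to $\varepsilon$, by a treatment-wise rule with $\lceil2/\varepsilon\rceil$ pilot units per treatment. By Proposition 4.1, the order $1/k$ cannot be improved.

The proof turns any feasible $\pi$ into a prior on actual permutations. Under this prior, the other $M-1$ datasets together carry on average at most one nat of additional information about a given treatment.

Under overlap, further observational units can replace the pilot.

**Corollary 4.3.** Suppose that the units $(X,A,Y)$ of each dataset are i.i.d., with $\mathbb E[Y\mid X=x,A=t]=\mathbb E_\theta[Y_t\mid X=x]$. Suppose also that the law of $(X,A)$, which may depend on the treatment, is known and is at least $\eta\,P_X\otimes\mathrm{Bernoulli}(1/2)$ as a measure. Then
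$$V(n+k)-\frac{2}{\eta(k+1)}\le R(n)\le V(n).$$
In particular, along any sequence of problems with $\eta nR(n)\to\infty$, there are $n'=(1+o(1))n$ such that $V(n')\le(1+o(1))R(n)$.

Above the parametric scale, treatment-wise rules therefore lose nothing to first order, in either data or error. The number of treatments may grow arbitrarily fast along the sequence.

### 4.3 Multiplicative Bounds for a Common Design

A good source can bring the error far below $1/n$, where an additive bound is uninformative. Consider exact relabeling under a common design. Let $p_j$ be the density of a dataset generated by $\theta_j^S$, the same for every treatment.

The Bayes error is concave in the prior, and the rows of a doubly stochastic matrix average to the uniform law. Hence $V(n)$ is the Bayes error under a uniform label. It equals the PEHE, under every relabeling, of the rule
$$\hat\tau_a=\frac{\sum_j p_j(D_a)\,\tau_j}{\sum_j p_j(D_a)}. \tag{1}$$

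**Theorem 4.4 (Doubling the data replaces the matching).** For every $M$, every source, and every $n$,
$$\tfrac14\,V(2n)\ \le\ R(n)\ \le\ V(n).$$
More generally, let $\tau_1,\dots,\tau_M$ lie in any metric space, with squared distance as the loss. Then drawing each label from its own posterior given $2n$ units has error at most $8R(n)$.

Nothing is assumed about $p_1,\dots,p_M$. By Proposition 4.1, $2n$ cannot be replaced by $\beta n$ with $\beta<2$, whatever constant replaces $4$. The curve $V(\cdot)$ can be simulated from the source model before any target outcome is collected.

The metric version covers the fraction of wrongly matched labels. For example, take any finite set of distinct points in any dimension, observed with isotropic Gaussian noise of variance $s^2$. The optimal mismatch rate is at most the nearest-neighbor error at variance $s^2$. It is at least one eighth of the nearest-neighbor error at variance $s^2/2$.

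The theorem also limits the savings available from any collection of sources. Call a method *label-invariant* if permuting the target datasets permutes its estimates, in distribution.

**Corollary 4.5.** Assume a common design and let $\boldsymbol\theta$ be any target. Let $V_{\boldsymbol\theta}$ be the error of (1) when the source is $\boldsymbol\theta$ itself. Every label-invariant method with $n$ units per treatment satisfies
$$\varepsilon_{PEHE}(\hat\tau,\boldsymbol\theta)\ge \tfrac14V_{\boldsymbol\theta}(2n).$$

The method may use any number of source models, learn a shared representation, and fine-tune in any way.

## 5 Task-Aware Transfer from Several Sources

### 5.1 The Cost of Measuring Task Distance

Given several sources, it is natural to estimate their distances to the target and take the closest. With few units per treatment, no affinity can do this.

**Proposition 5.1.** Let $M=2^L$ with $L$ even, and use the costs $c_j(\theta)=\|\tau_\theta-\tau_j\|^2$. There are two sources, with distances $C_0$ and $C_1$, and two random targets $\boldsymbol\theta^0,\boldsymbol\theta^1$ such that
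$$\mathbb E\,C_s(\boldsymbol\theta^s)\le 2M^{-1/4},\qquad C_{1-s}(\boldsymbol\theta^s)\ge 2/5\qquad(s=0,1).$$
Nevertheless, randomized trials with at most $(\log_2M)/10$ units per treatment have the same law under both targets.

### 5.2 Transfer without Task Distance

Let $C_1,\dots,C_K$ be task distances with transfer errors $R_1,\dots,R_K$. They may come from different sources, or from different fine-tuning classes for one source. Algorithm 1 scores each by its factual loss *after* treatment-wise transfer.

> **Algorithm 1: Treatment-wise ITE transfer**
>
> 1. Collect $k$ pilot units per treatment.
> 2. For each $s\le K$, apply the treatment-wise rule that attains $V^{+k}$ for $C_s$. Call its output $\hat\tau^s$; it takes values in $[-1,1]$.
> 3. Collect $N$ further pilot units $(X_i,U_i)$ on independent, uniformly drawn treatments $a_i$.
> 4. For $t=0,\dots,N$, form the probability weights $\omega^t_s\propto\exp\big(-\frac18\sum_{i\le t}(U_i-\hat\tau^s_{a_i}(X_i))^2\big)$.
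> 5. Return $\hat\tau=\frac1{N+1}\sum_{t}\sum_s\omega^t_s\hat\tau^s$.

**Theorem 5.2.** For every target, Algorithm 1 satisfies
$$\varepsilon_{PEHE}(\hat\tau,\boldsymbol\theta)\le\min_{s\le K}\{C_s(\boldsymbol\theta)+R_s\}+\frac2{k+1}+\frac{8\log K}{N+1}.$$

If $K\le e^M$ and $N=Mk$, the last two terms sum to at most $10/k$. So $O(1/\varepsilon)$ pilot units per treatment suffice to come within $\varepsilon$ of the optimal guarantees of all the sources at once.

## 6 Conclusion

We determined the optimal error of ITE transfer with unknown treatment labels, up to an amount of extra data that is unavoidable in general. No search over relabelings is required to attain it or to adapt to the best source.

The results have limits. The datasets must be independent given their mechanisms, which excludes an unknown baseline estimated from shared controls. The multiplicative bound is proved for exact relabelings under a common design. For rich fine-tuning classes, the single-treatment problems in Definition 3.4 may themselves be expensive to solve. We do not know whether the constant $4$ in Theorem 4.4 can be lowered to $1$, which Proposition 4.1 shows would be best possible.

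# Appendix

## A Proofs of Theorems

Entropy $H$ and mutual information $I$ are in nats. We use Pinsker's inequality in the following form: the Kullback–Leibler divergence between random signs with means $m$ and $m'$ is at least $(m-m')^2/2$.

### A.1 Proof of Proposition 4.1

*Part 1.* Take the constant effects $\pm1/2$, and let each dataset consist of $n$ pilot units. Negating the signs in $D_2$ turns it into an independent copy of $D_1$, and conversely. The uniform prior is least favorable by symmetry, so $R(n)=V(2n)$.

With $m$ units, $V(m)=\frac12\sum p_1p_2/(p_1+p_2)$, where the sum is over sign sequences. This is at most $\frac14\sum\sqrt{p_1p_2}=\frac14(3/4)^{m/2}$. The sequences with $\lfloor m/2\rfloor$ positive signs contribute at least a constant times $(3/4)^{m/2}/(m+1)$. Hence $V(m)=(3/4)^{m/2+o(m)}$, and the claim follows.

*Part 2.* Take the constant effects $\pm\Delta$ with $\Delta^2=1/(4k)$. Let $D_1$ be empty, and let $D_2$ identify its mechanism exactly. Then $R=0$, by elimination.

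Give treatment 1 the effect $\xi\Delta$, where $\xi$ is a uniform sign, and let $m$ be the posterior mean of $\xi$ after $k$ pilot units. One unit has divergence at most $\Delta^2$ from a fair sign, so the units carry at most $k\Delta^2$ nats about $\xi$. Pinsker's inequality gives $\mathbb Em^2\le2k\Delta^2=1/2$. Therefore
$$V^{+k}\ge\tfrac12\Delta^2(1-\mathbb Em^2)\ge\frac1{16k}.\qquad\blacksquare$$

### A.2 Proofs of Theorem 4.2 and Corollary 4.3

We use four classical results.

- **Birkhoff's theorem.** Every doubly stochastic matrix is a convex combination of permutation matrices.
- **Sinkhorn (1964).** Every positive square matrix can be made doubly stochastic by rescaling its rows and columns.
- **Egorychev (1981), Falikman (1981).** An $M\times M$ doubly stochastic matrix has permanent at least $M!/M^M\ge e^{-M}$.
- **Fan (1953).** Let $\Psi(\delta,\pi)$ be real, convex and lower semicontinuous in $\delta$ on a compact convex set, and concave in $\pi$ on a convex set. Then $\min_\delta\sup_\pi\Psi=\sup_\pi\min_\delta\Psi$.

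**Lemma A.1.** For every doubly stochastic $q$ there is a random permutation $\sigma$ with $\mathbb P(\sigma(a)=j)=q_{aj}$ and
$$\sum_aH(\sigma(a))-H(\sigma)\le M .$$

*Proof.* By compactness and continuity of entropy, it suffices to treat positive $q$. Such a $q$ is a mixture of the uniform matrix and another doubly stochastic matrix. By Birkhoff's theorem, some law with full support on $\mathbb S_M$ has marginals $q$. The law $\mu$ of maximal entropy with these marginals then has full support too.

Lagrange multipliers give $\mu(\sigma)=\prod_aB_{a\sigma(a)}/\operatorname{per}B$ for a positive matrix $B$. Rescaling rows and columns does not change $\mu$, so we may take $B$ doubly stochastic. Then
$$H(\sigma)=\log\operatorname{per}B-\sum_{a,j}q_{aj}\log B_{aj}\ \ge\ -M-\sum_{a,j}q_{aj}\log q_{aj},$$
by the permanent bound and Gibbs' inequality in each row. $\blacksquare$

Write $D=(D_1,\dots,D_M)$, and let $D_{-a}$ denote all datasets except $D_a$.

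**Lemma A.2.** For every feasible $\pi$ there is a prior on $(\sigma,\boldsymbol\theta)$ such that $(\sigma(a),\theta_a)\sim\pi_a$ for all $a$, and
$$\sum_aI(\theta_a;D_{-a}\mid D_a)\le M .$$

*Proof.* Draw $\sigma$ from Lemma A.1. Given $\sigma$, draw the $\theta_a$ independently from $\pi_a(\cdot\mid J=\sigma(a))$.

Given $(\sigma(a),D_a)$, the variable $\theta_a$ is independent of $D_{-a}$. Hence
$$I(\theta_a;D_{-a}\mid D_a)\le I(\sigma(a);D_{-a}\mid D_a)=H(\sigma(a)\mid D_a)-H(\sigma(a)\mid D).$$
Since $\sum_aH(\sigma(a)\mid D)\ge H(\sigma\mid D)$, the sum over $a$ is at most
$$\Big[\sum_aH(\sigma(a))-H(\sigma)\Big]+\Big[I(\sigma;D)-\sum_aI(\sigma(a);D_a)\Big].$$
The first bracket is at most $M$. The second is nonpositive, because the $D_a$ are independent given $\sigma$ and the law of $D_a$ depends only on $\sigma(a)$. $\blacksquare$

**Proof of Theorem 4.2, part 1.** Let $\nu_a$ dominate the laws of $D_a$. Clipping and averaging out any randomization do not increase the error. We may therefore regard a treatment-wise rule as a tuple $\delta=(\delta_a)$ with $\delta_a\in L^2(\nu_a\otimes P_X)$ and $|\delta_a|\le1$. These tuples form a weakly compact convex set.

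The risk $r_a(\delta_a,\theta)=\mathbb E_\theta\|\delta_a(D_a)-\tau_\theta\|^2$ is convex in $\delta_a$. It is norm-continuous on this set by bounded convergence, and hence weakly lower semicontinuous. Put
$$\Psi(\delta,\pi)=\frac1M\sum_a\mathbb E_{\pi_a}[r_a(\delta_a,\theta)-c_J(\theta)].$$
This is affine in $\pi$ and is minimized over $\delta$ by the posterior means. Fan's theorem gives $\min_\delta\sup_\pi\Psi=V$.

For fixed $\delta$, let $W_{aj}=\sup_\theta\{r_a(\delta_a,\theta)-c_j(\theta)\}$, which is finite. By Birkhoff's theorem,
$$\sup_\pi\Psi=\max_q\frac1M\sum_{a,j}q_{aj}W_{aj}=\max_\sigma\frac1M\sum_aW_{a\sigma(a)}=\sup_{\boldsymbol\theta}\{\varepsilon_{PEHE}(\delta,\boldsymbol\theta)-C(\boldsymbol\theta)\}.$$
This proves part 1, and also $R\le V$.

**Proof of Theorem 4.2, part 2.** We prove a slightly more general bound, in which each pilot unit is independently replaced by a blank with probability $1-\eta$. The theorem is the case $\eta=1$.

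Fix a feasible $\pi$ and use the prior of Lemma A.2. Fix $a$. Let $Z_1,\dots,Z_{k+1}$ be such units for treatment $a$, independent of everything else given $\theta_a$. Write $Z^t=(Z_1,\dots,Z_t)$ and $\tau=\tau_{\theta_a}$, and set
$$m_t=\mathbb E[\tau\mid D_a,Z^t],\qquad m_t'=\mathbb E[\tau\mid D,Z^t].$$
Under either conditioning, $Z_{t+1}$ is blank with probability $1-\eta$. Otherwise $X\sim P_X$, and $U$ is a sign with mean $m_t(X)$ or $m'_t(X)$ respectively. Pinsker's inequality gives
$$I(Z_{t+1};D_{-a}\mid D_a,Z^t)\ge\frac\eta2\,\mathbb E\|m_t'-m_t\|^2 .$$
By orthogonality, and because more data cannot increase a Bayes error, for $0\le t\le k$ we have
$$\mathbb E\|m_t'-m_t\|^2=\mathbb E\|\tau-m_t\|^2-\mathbb E\|\tau-m_t'\|^2\ge\mathbb E\|\tau-m_k\|^2-\mathbb E\|\tau-m_0'\|^2 .$$
Sum over $t=0,\dots,k$. The chain rule and the data processing inequality give
$$\frac{\eta(k+1)}2\Big(\mathbb E\|\tau-m_k\|^2-\mathbb E\|\tau-m_0'\|^2\Big)\le I(Z^{k+1};D_{-a}\mid D_a)\le I(\theta_a;D_{-a}\mid D_a). \tag{2}$$

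A supremum is at least a prior average, and $C(\boldsymbol\theta)\le\frac1M\sum_ac_{\sigma(a)}(\theta_a)$. Therefore
$$R\ge\frac1M\sum_a\Big\{\mathbb E\big\|\tau_{\theta_a}-\mathbb E[\tau_{\theta_a}\mid D]\big\|^2-\mathbb E_{\pi_a}c_J(\theta)\Big\}.$$
By (2) and Lemma A.2, the right side is at least the objective of $V^{+k}$ at $\pi$, minus $2/(\eta(k+1))$. Taking the supremum over $\pi$ finishes the proof. $\blacksquare$

**Proof of Corollary 4.3.** Let $Q_a$ be the law of $(X,A)$ in dataset $a$. Keep each of the $k$ additional units with probability
$$\eta\,\frac{d(P_X\otimes\mathrm{Bernoulli}(1/2))}{dQ_a}(X,A),$$
and otherwise record a blank. A unit is kept with probability $\eta$ under every mechanism, and a kept unit yields a pilot unit. This processing cannot lower a Bayes error, so the preceding proof gives the displayed inequality. For the last assertion, take $k=\lfloor n/\sqrt{\eta nR(n)}\rfloor$. $\blacksquare$

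### A.3 Proofs of Theorem 4.4 and Corollary 4.5

The proof compares two kinds of confusion between labels $i$ and $j$. In the first, one treatment is observed twice and is given the wrong label. In the second, two treatments are each observed once and their labels are exchanged.

Integrals are with respect to a measure dominating $p_1,\dots,p_M$, the densities of a dataset of $n$ units. For $i\ne j$ let $\Omega_{ij}=\{p_ip_j>0\}$, taken to be empty if it is a null set. For $y,z\in\Omega_{ij}$ define
$$F_{ij}(y,z)=\frac{p_i(y)p_i(z)\,p_j(y)p_j(z)}{\sum_lp_l(y)p_l(z)},\qquad
G_{ij}(y,z)=\frac{p_i(y)p_j(z)\,p_j(y)p_i(z)}{p_i(y)p_j(z)+p_j(y)p_i(z)},$$
and set both to zero elsewhere. Both kernels are symmetric in $(i,j)$ and in $(y,z)$. Let
$$f_{ij}(y)=\int F_{ij}(y,z)\,dz,\qquad g_{ij}(y)=\int G_{ij}(y,z)\,dz .$$
These are positive and finite on $\Omega_{ij}$. Put $w_{ij}=f_{ij}/g_{ij}$ there, and $w_{ij}=0$ elsewhere. Since $\sum_{j\neq i}F_{ij}(y,z)\le p_i(y)p_i(z)$,
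$$\sum_{j\ne i}f_{ij}(y)\le p_i(y). \tag{3}$$

Neither kernel dominates the other pointwise, but they can be compared after integration.

**Lemma A.3.** For all $i\ne j$,
$$\int\frac{f_{ij}}{w_{ij}+2}\ \ge\ \frac14\int f_{ij}.$$

*Proof.* Drop the indices and work on $\Omega_{ij}$. Let $t=f/(f+2g)\in[0,1]$. Direct substitution gives
$$\frac f{w+2}=g\,t^2+\frac f2(1-t)^2. \tag{4}$$
Since $G$ is symmetric and nonnegative, $\int gt^2\ge\iint G(y,z)\,t(y)t(z)$.

Put $\rho=\sqrt{p_ip_j}$, which is integrable, and $u=\frac12\log(p_i/p_j)$. Keeping only $l\in\{i,j\}$ in the denominator of $F$, we have
$$G(y,z)=\frac{\rho(y)\rho(z)}{2\cosh(u(y)-u(z))},\qquad F(y,z)\le\frac{\rho(y)\rho(z)}{2\cosh(u(y)+u(z))}.$$
Recall that $1/\cosh x=\int_{\mathbb R}e^{\mathrm i\xi x}\kappa(\xi)\,d\xi$, where $\kappa(\xi)=1/(2\cosh(\pi\xi/2))>0$. Let $\psi(\xi)=\int t\rho\,e^{\mathrm i\xi u}$. By Fubini's theorem and $t\ge0$,
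$$\iint G\,t(y)t(z)=\frac12\int|\psi|^2\kappa\ \ge\ \frac12\operatorname{Re}\int\psi^2\kappa\ \ge\ \iint F\,t(y)t(z).$$

Write $t=t(y)$ and $t'=t(z)$. Integrating (4) and using the symmetry of $F$, we obtain
$$\int\frac f{w+2}\ \ge\ \iint F\cdot\Big[tt'+\frac{(1-t)^2+(1-t')^2}4\Big].$$
The bracket equals $\frac14+\frac14(1-t-t')^2+\frac12tt'$, which is at least $\frac14$. $\blacksquare$

**Proof of Theorem 4.4.** Rule (1) gives $R(n)\le V(n)$. For the lower bound, we work in a general metric space with distance $d$. Put $d_{ij}=d(\tau_i,\tau_j)$ and
$$\Gamma=\frac1M\sum_{i\ne j}d_{ij}^2\int f_{ij},$$
where the sum is over ordered pairs. Then $\Gamma=\mathbb E\,d(\tau_J,\tau_{J'})^2$, where $J$ is a uniform label and $J'$ is a draw from its posterior given $2n$ units. In a Hilbert space, $\Gamma=2V(2n)$. Both claims therefore follow from
$$R(n)\ge\Gamma/8 .$$

Let $\sigma$ be uniform on $\mathbb S_M$, and let the $D_a\sim p_{\sigma(a)}$ be independent given $\sigma$. Fix any rule, conditioning on its internal randomness if it has any. Let $e(\sigma)=d(\hat\tau_1(D),\tau_{\sigma(1)})$. We show that $\mathbb E\,e(\sigma)^2\ge\Gamma/8$. The same argument applies to every treatment, so this suffices.

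*Step 1: reversible swaps.* For $b\ne1$, let $\sigma^b$ be $\sigma$ with its values at $1$ and $b$ exchanged. With $i=\sigma(1)$ and $j=\sigma(b)$, define
$$r_b(\sigma)=w_{ij}(D_1)\,\frac{G_{ij}(D_1,D_b)}{p_i(D_1)\,p_j(D_b)}$$
when $D_1,D_b\in\Omega_{ij}$, and $r_b(\sigma)=0$ otherwise. Let $S(\sigma)=\sum_{b\ne1}r_b(\sigma)$ and $L_\sigma=\prod_ap_{\sigma(a)}(D_a)$. The definitions give three identities:
$$L_\sigma\,r_b(\sigma)=L_{\sigma^b}\,r_b(\sigma^b), \tag{5}$$
$$r_b(\sigma)+r_b(\sigma^b)=w_{ij}(D_1)\quad\text{if }r_b(\sigma)>0, \tag{6}$$
$$\int r_b(\sigma)\,p_j(D_b)\,dD_b=\frac{f_{ij}(D_1)}{p_i(D_1)}\quad\text{if }p_i(D_1)>0. \tag{7}$$
Moreover, $r_b(\sigma)>0$ if and only if $r_b(\sigma^b)>0$.

*Step 2: symmetrization.* In the following sums, omit the terms with $r_b(\sigma)=0$. By (5) and the change of variable $\sigma\mapsto\sigma^b$,
$$\mathbb E\,e(\sigma)^2\ \ge\ \mathbb E\sum_br_b(\sigma)\frac{e(\sigma)^2}{S(\sigma)}
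=\frac12\,\mathbb E\sum_br_b(\sigma)\Big[\frac{e(\sigma)^2}{S(\sigma)}+\frac{e(\sigma^b)^2}{S(\sigma^b)}\Big].$$
The triangle inequality gives $e(\sigma)+e(\sigma^b)\ge d_{\sigma(1)\sigma(b)}$. By the Cauchy–Schwarz inequality,
$$\mathbb E\,e(\sigma)^2\ \ge\ \frac12\,\mathbb E\sum_b\frac{r_b(\sigma)\,d^2_{\sigma(1)\sigma(b)}}{S(\sigma)+S(\sigma^b)}. \tag{8}$$

*Step 3: the other treatments.* Fix $b$ and condition on $\sigma$, $D_1=y$ and $D_b$, with $r_b(\sigma)>0$. Then $p_i(y)$ and $p_j(y)$ are both positive. A treatment $c\notin\{1,b\}$ has the same label $l$ under $\sigma$ and $\sigma^b$, and $D_c\sim p_l$. Hence (7) applies to both $r_c(\sigma)$ and $r_c(\sigma^b)$. Together with (6) and (3), this gives
$$\mathbb E\big[S(\sigma)+S(\sigma^b)\mid\sigma,D_1,D_b\big]
=w_{ij}(y)+\sum_{l\ne i,j}\Big(\frac{f_{il}(y)}{p_i(y)}+\frac{f_{jl}(y)}{p_j(y)}\Big)\le w_{ij}(y)+2 .$$

*Step 4: conclusion.* Apply Jensen's inequality to the denominator in (8), and then integrate over $D_b$ using (7). The label $i=\sigma(1)$ is uniform, and as $b$ varies, $\sigma(b)$ runs through every $j\ne i$ once. Thus
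$$\mathbb E\,e(\sigma)^2\ \ge\ \frac1{2M}\sum_{i\ne j}d_{ij}^2\int\frac{f_{ij}}{w_{ij}+2}\ \ge\ \frac\Gamma8,$$
where the last step is Lemma A.3. $\blacksquare$

**Proof of Corollary 4.5.** A label-invariant method has the same error at every relabeling of $\boldsymbol\theta$. That error is therefore at least $R(n)$ for the exact relabeling problem with source $\boldsymbol\theta$. Apply Theorem 4.4. $\blacksquare$

### A.4 Proof of Proposition 5.1

A Hamming ball of radius $L/10$ in $\mathbb F_2^L$ has at most $2^{0.47L}$ points. A fixed nonzero vector lies in a uniformly random subspace of dimension $L/2$ with probability at most $2^{-L/2}$. Hence some such subspace has no nonzero vector of weight at most $L/10$. Let $\mathcal W_0$ be its dual, which also has dimension $L/2$. Any set of at most $L/10$ coordinates is then uniformly distributed under the uniform law on any coset of $\mathcal W_0$.

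The balls of radius $L/10$ around $\mathcal W_0$ cover at most $2^{0.97L}$ points. So some coset $\mathcal W_1$ is at Hamming distance more than $L/10$ from $\mathcal W_0$.

Let $X$ be uniform on $\{1,\dots,L\}$. To a word $v$ associate the mechanism with
$$\tau(x)=(-1)^{v_x},\qquad Y_1=\frac{1+\tau(X)}2,\qquad Y_0=\frac{1-\tau(X)}2 .$$
Source $s$ lists each of the $\sqrt M$ words of $\mathcal W_s$ exactly $\sqrt M$ times. Target $\boldsymbol\theta^s$ draws its $M$ words independently and uniformly from $\mathcal W_s$.

Each dataset reveals at most $L/10$ coordinates of its word, so the law of the data does not depend on $s$. Effects from different cosets are at squared distance at least $4/10$, which gives $C_{1-s}(\boldsymbol\theta^s)\ge2/5$.

Finally, $C_s(\boldsymbol\theta^s)$ is at most four times the total variation distance between the empirical law of the target's words and the uniform law on $\mathcal W_s$. The expectation of that distance is at most $\frac12\sqrt{|\mathcal W_s|/M}=\frac12M^{-1/4}$. $\blacksquare$

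### A.5 Proof of Theorem 5.2

Apply part 1 of Theorem 4.2 to the supplemented datasets, and then part 2. This gives
$$\varepsilon_{PEHE}(\hat\tau^s,\boldsymbol\theta)\le C_s(\boldsymbol\theta)+R_s+\frac2{k+1}\qquad\text{for every }s. \tag{9}$$

Condition on the $\hat\tau^s$, and introduce an independent $(N+1)$-st unit for the analysis. Write $\ell_i(h)=(U_i-h_{a_i}(X_i))^2$ and $h^t=\sum_s\omega_s^t\hat\tau^s$. For $|U|=1$, the map $v\mapsto e^{-(U-v)^2/8}$ is concave on $[-1,1]$. Hence
$$\ell_{t+1}(h^t)\le-8\log\sum_s\omega^t_se^{-\ell_{t+1}(\hat\tau^s)/8}.$$
The right sides telescope, so for every $s$,
$$\sum_{t=0}^N\ell_{t+1}(h^t)\le\sum_{t=0}^N\ell_{t+1}(\hat\tau^s)+8\log K .$$

For any $h$ independent of unit $t+1$, the conditional expectation of $\ell_{t+1}(h)$ is $\frac1M\sum_a\|h_a-\tau_{\theta_a}\|^2$ plus a constant that does not depend on $h$. Take expectations, divide by $N+1$, and use the convexity of the squared norm. We obtain
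$$\varepsilon_{PEHE}(\hat\tau,\boldsymbol\theta)\le\varepsilon_{PEHE}(\hat\tau^s,\boldsymbol\theta)+\frac{8\log K}{N+1}.$$
Combining this with (9) and minimizing over $s$ proves the theorem. $\blacksquare$
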